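# Undecidability of LIA Loop Invariant Automation for a Single Linear Assignment with a Disjunctive Guard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many invariant generators for integer programs search for a Boolean combination of linear inequalities, called an LIA invariant. Their guarantees assume that such an invariant exists. We show that this assumption is undecidable even when the loop body is one linear assignment.

There is a fixed integer matrix $A$ for which no algorithm can decide, given a convex polyhedral precondition, whether the program `while (x1 >= 0 || x2 >= 0) x := A*x; assert(x3 >= 0)` has an LIA invariant. All the instances we construct are safe and terminating. The result also holds for Presburger invariants, and for linear invariants over rational or real variables. The proof shows that the spurious runs which survive every linear abstraction of such a loop can be made to solve a polynomial differential equation.

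## 1 Introduction.

A verifier proves a loop safe by finding an inductive invariant, and for integer programs it usually looks for one in linear integer arithmetic (LIA). Kumar, Zhang, Tizpaz-Niari and Tan [7] study probabilistic guarantees for a data-driven search of this kind. They work over a finite state space. The user supplies numbers $d$ and $c$, and the guarantee assumes that some invariant is a disjunction of $d$ cubes with $c$ inequalities each. Their tool compares best with other solvers on loops whose body is a single affine assignment. This raises a question that precedes any guarantee: for such a loop, can we tell whether suitable $d$ and $c$ exist?

For general LIA transition systems the answer is no [15]. The known undecidability proofs need a loop body that chooses between updates, in order to run a counter machine or to build words. Fijalkow et al. [3] prove undecidability for two matrices, note that their proof needs two transitions, and give a decision procedure for one matrix with no guard and with a single initial and target point. A single linear assignment has a closed form, so one might expect a complete procedure for the whole class.

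We show that none exists, even for one fixed program:

```
assume(P(x));
while (x1 >= 0 || x2 >= 0)
    x := A*x;
assert(x3 >= 0);
```

Only the convex polyhedron $P$ varies.

The runs of this program do not simulate a machine. The computation takes place in its *abstractions*. An LIA invariant must be closed under true steps, and also under jumps between states that its predicates cannot distinguish. We arrange that, as more predicates are added, the resulting spurious runs converge to the solution of a differential equation of our choice.

Our contributions are the following.

- For the fixed program above, the existence of an LIA invariant is $\Sigma_1$-complete. It is undecidable even on safe, terminating instances, and allowing congruences or real coefficients does not help (Theorem 5.7, Corollary 6.1).
- We introduce a method for programming the spurious runs of a linear loop. It uses variables of widely different magnitudes, which the guard compares by means of an irrational rotation.
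- No computable rule chooses an adequate template $(d,c)$ for this program whenever one exists. Over bounded integers, it is undecidable whether one template suffices for all word sizes (Corollary 6.1).

## 2 Related Work.

**Search Techniques.** ICE learning [4, 5], the annealing search of [7] and GSpacer [17] all look for linear invariants. Our results concern existence, so they apply whatever the search strategy.

**Decidability Results.** Shoham [15] proves that the existence of a quantifier-free LIA invariant is undecidable by running a counter machine beside a program that needs a nonlinear invariant. We follow her in constructing only safe instances. Fijalkow et al. [3] prove undecidability for unions of polyhedra and a nondeterministic choice between two matrices. They prove decidability for closed unions of polyhedra and one unguarded matrix, with a point as source and as target. Lefaucheux et al. [9] obtain undecidability for $\mathbb N$-semilinear invariants of nondeterministic integer linear systems. Monniaux proves undecidability for *convex* polyhedral invariants, first with a quadratic guard [11] and recently with linear guards only [12], both times by simulating counter machines. To our knowledge, no earlier undecidability result for disjunctive linear invariants covers a single linear assignment.

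**Borrowed Techniques.** Lemma 5.1 adapts Richardson's encoding of Diophantine equations by sines [14], avoiding the constant $\pi$ as Laczkovich does [8]. Our networks are a variant of Shannon's differential analyzer [16]. The link between invariant regions and pseudo-orbits is classical [2], and Asarin and Bouajjani [1] prove undecidability for infinitesimally perturbed hybrid systems. Dense rotations have been used to encode algebraic conditions in linear recurrences [13, 6]. Our last step, which tests one clause per iteration, resembles the cyclic shift in [3].

## 3 Preliminaries.

### 3.1 CHC Clause System.

Let the variables range over $\mathbb D\in\{\mathbb Z,\mathbb Q,\mathbb R\}$. A *linear loop* consists of a precondition $P$, a guard $B$, an integer matrix $A$ and a postcondition $Q$. An *invariant* is a formula $I$ that satisfies the following constrained Horn clauses for all $x\in\mathbb D^n$:

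$$
\begin{aligned}
P(x)&\to I(x), &&\text{(C1)}\\
I(x)\land B(x)&\to I(Ax), &&\text{(C2)}\\
I(x)\land\neg B(x)&\to Q(x). &&\text{(C3)}
\end{aligned}
$$

In the *bounded system* of size $N$, every state occurring in a clause is restricted to $\mathbb Z^n\cap[-N,N]^n$.

### 3.2 Linear Formulas.

An *LIA formula* is a Boolean combination of linear inequalities with rational coefficients. We keep this name over $\mathbb Q$ and $\mathbb R$. Over $\mathbb Z$, these formulas define the same sets as the $d$-$c$ formulas of [7], with $d$ and $c$ arbitrary.

An *extended linear formula* may also use real coefficients and, over $\mathbb Z$, linear congruences with integer coefficients. By quantifier elimination, this class covers all Presburger-definable sets. A formula is *homogeneous* if it is a Boolean combination of sign conditions on linear forms without constant terms.

**Lemma 3.1.** *Let $P,B,Q$ be homogeneous. If the loop has an extended linear invariant over $\mathbb D$, then it has a homogeneous invariant over $\mathbb Q$, whose forms are the linear parts of the original inequalities.*

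All proofs are in Appendix A.

### 3.3 Classical Results.

Let $\mathsf H\subseteq\mathbb N$ be the halting set. We use three known theorems.

- **Davis–Putnam–Robinson–Matiyasevich** [10]. There is an integer polynomial $\Pi$ such that $e\in\mathsf H$ if and only if $\Pi(e,z)=0$ for some $z\in\mathbb Z^l$.
- **Kronecker.** If $\theta_0,\dots,\theta_l$ are linearly independent over $\mathbb Q$, then for every $T$ the points $(\theta_0t,\dots,\theta_lt)$ with real $t\ge T$ are dense modulo $2\pi$. Also, if $|\lambda|=1$ and $\lambda$ is not a root of unity, then every tail of the sequence of its powers is dense in the unit circle.
- **Tarski** [18]. The first-order theory of the ordered field $\mathbb R$ is decidable.

## 4 Problem Statement: LIA Invariants for a Fixed Linear Loop.

**Definition 4.1.** For an integer matrix $A$ of dimension $n\ge3$, let $\mathrm{Loop}_A(P)$ be the linear loop with precondition $P$, guard $x_1\ge0\lor x_2\ge0$, matrix $A$ and postcondition $x_3\ge0$. The *invariant problem for $A$* takes a conjunction $P$ of rational linear inequalities and asks whether $\mathrm{Loop}_A(P)$ has an LIA invariant.

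Over $\mathbb Z$, this is a standard single-loop system in the sense of [7]. Its transition relation has one piece and one linear function. We place no bound on $d$, $c$ or the coefficients.

## 5 Methodology.

Section 5.1 explains the idea informally. Sections 5.2 and 5.3 turn the halting problem into a question about networks of integrators. Section 5.4 builds a loop from a network, and Section 5.5 relates its invariants to the solutions of the network. Section 5.6 gives the main theorem.

### 5.1 Overview on a Toy Example.

Consider the assignment `W1 += r0; W2 += r1`, with positive variables $r_0,r_1,r_2$ that never change. Along a run, the point $(w_1,w_2)=(W_1/r_1,\,W_2/r_2)$ moves on a straight line.

Now let $r_0\ll r_1\ll r_2$. The sign of a fixed linear predicate is essentially decided by the largest scale that it mentions. In the $(w_1,w_2)$-plane, an LIA formula therefore looks like a union of cells of an axis-parallel grid. An inductive union of cells is closed under moving right and up. It contains every increasing curve that starts in its interior, although the true runs are straight.

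Some relations do survive. Suppose that $u$ and $v$ are read at the same scale, and that each step adds a small positive multiple of $(1,s)$ to $(u,v)$. Then $v-\sigma u$ increases while $s>\sigma$ and decreases while $s<\sigma$. Linear predicates can record this for any finite set of constants $\sigma$. In the limit, spurious runs obey $dv=s\,du$.

We thus obtain integrators that run at independent speeds. To connect them, the guard must compare quantities $X$ and $Y$ at different scales. We keep a copy of one oscillating quantity $\rho$ at every scale and test $X\le\rho\ \lor\ \rho\le Y$. Each inequality involves only one scale. If $X>Y$ for a long time, then $\rho$ eventually falls between them and the loop exits.

### 5.2 From the Halting Problem to a Differential System.

We first compress an unbounded search for a Diophantine solution into the time interval $[1,2]$.

**Lemma 5.1.** *There are a $C^3$ map $f:[1,2]\to\mathbb R^k$ and finite lists $\mathcal F_e$ of rational polynomials in $1+2k$ variables, computable from $e$, such that:*

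1. *The length of $\mathcal F_e$ and a bound $D$ on its degrees are independent of $e$.*
2. *If $e\notin\mathsf H$, then $F(\tau,f(\tau),f'(\tau))\ge0$ for all $F\in\mathcal F_e$ and $\tau\in[1,2]$.*
3. *If $e\in\mathsf H$, then no Lipschitz map $y:[1,2)\to\mathbb R^k$ satisfies $F(\tau,y(\tau),y'(\tau))\ge0$ for all $F\in\mathcal F_e$ and almost all $\tau$.*

### 5.3 Networks of Integrators.

**Definition 5.2.** A *position* is a vector $w=(s_j,u_j,v_j)_{1\le j\le m}$ made of $m$ *blocks*. It is split into $2m$ *groups*, $w_{2j-1}=s_j$ and $w_{2j}=(u_j,v_j)$. A *readout* is a rational affine function of one group.

A *network* consists of an integer $K\ge2$, a finite list of readouts that includes all coordinates, and a finite list of *comparisons* between these readouts, each of the form
$$X\le Y,\qquad X^2\le Y,\qquad\text{or}\qquad X^2\ge Y.$$
An equality abbreviates two comparisons. The *feasible set* $Z$ consists of the positions at which all comparisons hold and all listed readouts lie in $[1/K,K]$. We call $u_1$ the *clock*.

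- A *smooth solution* is a $C^1$ map $w:[1,2]\to Z$ with all listed readouts in $(1/K,K)$, such that $u_1(\tau)=\tau$ and, for all $j$,
$$s_j'>0,\qquad u_j'>0,\qquad v_j'=s_ju_j'.$$
- A *weak solution* is a map $w:[1,2)\to Z$, not necessarily continuous, such that $u_1(\tau)=\tau$ and, for all $j$ and $\tau<\tau'$,
$$s_j(\tau)\,\Delta u_j\ \le\ \Delta v_j\ \le\ s_j(\tau')\,\Delta u_j.\tag{1}$$
Here $\Delta$ denotes the increment from $\tau$ to $\tau'$.

A comparison involves only two readouts, which will keep the guard down to two inequalities. Additions can still be performed inside a group $(u_j,v_j)$.

**Lemma 5.3.** *From $e$ one can compute a network $\mathcal N_e$ that has a smooth solution if $e\notin\mathsf H$ and has no weak solution if $e\in\mathsf H$. Every $\mathcal N_e$ contains the equality $u_1^2=u_2$. The parameters $m$ and $K$, and the numbers of readouts and comparisons, are independent of $e$.*

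### 5.4 The Loop of a Network.

**Variables and Update.** There is a variable $r_0$. Each group $g\in\{1,\dots,2m\}$ has a variable $r_g$, a vector $W_g$ of the same dimension as $w_g$, and two complex numbers $\zeta_g,\xi_g$, each stored as two variables.

Put $\lambda=(3+4i)/5$. It has modulus one and is not an algebraic integer, so it is not a root of unity. Let $U$ be the linear map that fixes every $r_g$ and acts by

$$
\zeta_g\mapsto\lambda\zeta_g,\qquad \xi_g\mapsto\lambda^2\xi_g,\qquad
W_g\mapsto\begin{cases}W_g+r_{g-1}& g\text{ odd},\\ W_g+(r_{g-1},W_{g-1})& g\text{ even}.\end{cases}
$$

The update is the invertible integer matrix $A_0=25U$. Homogeneous formulas ignore the factor 25, so we reason with $U$.

When all $r_g$ are positive, a state has *position* $w_g=W_g/r_g$, *probes* $\alpha_g=\zeta_g/r_g$ and $\beta_g=\xi_g/r_g$, and *rates* $\varepsilon_g=r_{g-1}/r_g$. A step preserves the rates, multiplies the probes by $\lambda$ and $\lambda^2$ respectively, and performs

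$$s_j\mapsto s_j+\varepsilon_{2j-1},\qquad (u_j,v_j)\mapsto(u_j,v_j)+\varepsilon_{2j}(1,s_j).\tag{2}$$

An affine inequality in $(w_g,\alpha_g,\beta_g)$, for a single $g$, becomes a homogeneous linear inequality on multiplication by $r_g$. We use such inequalities as shorthand for the latter.

**Guard.** Define
$$\rho_{1,g}=K(1+\operatorname{Re}\alpha_g),\qquad \rho_{2,g}=K^2\left(\tfrac32+2\operatorname{Re}\alpha_g+\tfrac12\operatorname{Re}\beta_g\right).$$
If $\alpha_g=\omega$ and $\beta_g=\omega^2$ with $|\omega|=1$, these equal $\rho(\omega)$ and $\rho(\omega)^2$, where $\rho(\omega)=K(1+\operatorname{Re}\omega)$.

The guard $B$ is the conjunction of the following clauses, over all groups and comparisons.

- **(G1)** All listed readouts lie in $[1/K,K]$. The real and imaginary parts of all probes lie in $[-1,1]$.
- **(G2)** $2\operatorname{Re}\alpha_g-\operatorname{Re}\beta_g\ge1\ \lor\ -2\operatorname{Re}\alpha_g-\operatorname{Re}\beta_g\ge1$.
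- **(G3)** $\operatorname{Re}\alpha_g\ge0\ \lor\ \operatorname{Re}\alpha_1\le0$.
- **(G4)** Let $X$ belong to group $g$ and $Y$ to group $g'$. A comparison $X^a\le Y$, with $a\in\{1,2\}$, gives the clause $X\le\rho_{1,g}\lor\rho_{a,g'}\le Y$. A comparison $X^2\ge Y$ gives $X\ge\rho_{1,g}\lor\rho_{2,g'}\ge Y$.

Each clause has at most two inequalities, all non-strict. A spurious run might distort the probes as well as the position, and (G1)–(G3) prevent this.

**Lemma 5.4.**

1. *If $(w,\lambda^t\alpha,\lambda^{2t}\beta)$ satisfies $B$ for all $t\in\mathbb N$, then $w\in Z$.*
2. *Let $w\in Z$ and $|\omega|=1$. Suppose that every listed readout at $w$ lies in $(1/K,K)$ and differs from $\rho(\omega)$. Then $B$ holds at all positions near $w$ when every $\alpha_g$ is $\omega$ and every $\beta_g$ is $\omega^2$.*

**Precondition and Postcondition.** A state is *$M$-slow* if $r_0>0$ and $r_g>Mr_{g-1}$ for all $g\ge1$. The precondition $P$ says that the state is $M_0$-slow and $u_1<1$, where $M_0$ comes from Lemma 5.5. The postcondition $Q$ is $u_1\le2$.

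### 5.5 Invariants and Solutions.

True runs are too straight to follow the parabola $u_1^2=u_2$, so the loop is safe. Spurious runs can follow it, and whether they reach the end depends on the network.

**Lemma 5.5.** *For all $m,K\ge2$ there is a positive integer $M_0$ such that the following holds over $\mathbb R$, for every network with these parameters that contains $u_1^2=u_2$.*

1. *Every run from $P$ terminates and satisfies $Q$ throughout.*
2. *If the network has no weak solution, the loop has a homogeneous LIA invariant that implies $Q$.*

**Lemma 5.6.** *Suppose that the network has a smooth solution. Let $I$ be a homogeneous formula with real coefficients that satisfies (C1) and (C2) over $\mathbb Q$. Then $I$ holds at a rational state that violates both $B$ and $Q$.*

The proof of Lemma 5.6 follows the smooth solution through the cells defined by the predicates of $I$. It crosses each cell boundary by a short true run.

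### 5.6 Putting it all together.

It remains to test the clauses of $B$ one per iteration and to move their coefficients into the precondition.

**Theorem 5.7.** *There are an integer matrix $A$ and a computable sequence $(P_e)$ of conjunctions of homogeneous integer linear inequalities such that the following holds over each of $\mathbb Z$, $\mathbb Q$ and $\mathbb R$.*

1. *Every run of $\mathrm{Loop}_A(P_e)$ terminates and satisfies $x_3\ge0$ throughout.*
2. *If $e\in\mathsf H$, then $\mathrm{Loop}_A(P_e)$ has an LIA invariant that implies $x_3\ge0$.*
3. *If $e\notin\mathsf H$, then $\mathrm{Loop}_A(P_e)$ has no extended linear invariant.*

## 6 Consequences and Comparative Analysis.

**Corollary 6.1.** *Let $A$ be the matrix of Theorem 5.7, with variables ranging over $\mathbb Z$.*

1. *The invariant problem for $A$ is $\Sigma_1$-complete. So is its variant for Presburger invariants.*
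2. *No total computable function $P\mapsto(d,c)$ returns a template containing an invariant whenever an LIA invariant exists. This holds with no bound on the coefficients.*
3. *No randomized algorithm with a computable running-time bound finds an LIA invariant with positive probability whenever one exists.*
4. *A single template $(d,c)$ suffices for all bounded systems of $\mathrm{Loop}_A(P_e)$ if and only if $e\in\mathsf H$. The coefficients may depend on the bound $N$.*

### 6.1 Comparison with Existing Guarantees.

The guarantees in [7] are conditional on a given template and a finite state space, so our results do not contradict them. Parts 2 and 3 show that these conditions cannot both be removed, even for one linear assignment. Part 4 shows that finiteness does not make the choice of template decidable if that choice must be independent of the word size.

Compared with [15], we need no branching in the loop body. Compared with the undecidability theorem of [3], we need one matrix instead of two, but we use a guard and a polyhedral precondition.

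### 6.2 Limitations and Discussions.

**Guard and Precondition.** The proof uses the disjunction in the guard and an unbounded precondition. It does not cover conjunctive guards or a single initial state.

**Constants.** The dimension of $A$ depends on a universal Diophantine polynomial and is large. The integer $M_0$ is obtained by compactness. Both are independent of $e$, and we have not estimated them.

**Other Invariants.** We make no claim about deciding the existence of convex or polynomial invariants.

## 7 Conclusion and Future Works.

One linear assignment under a guard of two inequalities makes the existence of an LIA invariant undecidable. Every program in the reduction is safe and terminating, so the difficulty comes entirely from requiring a linear proof. Natural next questions are the case of conjunctive guards and the smallest dimension in which undecidability occurs.

## A Proofs for Lemmas and Theorems.

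### Proof of Lemma 3.1.

The invariant $I$ satisfies the clauses on $\mathbb Z^n$. Fix $x\in\mathbb Q^n$. For large $N$, the point $N!\,x$ is integral, and each congruence has the same truth value there as at $0$. The eventual truth value of an inequality at $N!\,x$ depends only on the sign of its linear part at $x$.

Thus "$I(N!\,x)$ holds for all large $N$" is a homogeneous formula in $x$. It satisfies (C1)–(C3), because positive scaling commutes with $A$ and preserves $P$, $B$ and $Q$. ∎

### Proof of Lemma 5.1.

*Step 1: a real inequality.* Let $h\ge1$ bound the degree of $\Pi$ in $z$. For $x\in\mathbb R^{l+1}$, define the polynomial
$$G_e(x)=\big(x_0^h\,\Pi(e,x_1/x_0,\dots,x_l/x_0)\big)^2+(x_0-3)^2.$$
On the lattice $\pi\mathbb Z^{l+1}$, the second term is at least 9 unless $x_0=\pi$. At $x=\pi(1,z)$, the first term is $\pi^{2h}\Pi(e,z)^2$. Hence $G_e\ge1$ on the lattice if $e\notin\mathsf H$. If $e\in\mathsf H$, then $G_e=(\pi-3)^2<1/2$ at some lattice point.

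Put $S(x)=\sum_i\sin^2x_i$. A lattice point $\tilde x$ nearest to $x$ satisfies $|x_i-\tilde x_i|\le\frac\pi2|\sin x_i|$. By the mean value theorem, we can compute an integer $C_e$ such that
$$|G_e(x)-G_e(\tilde x)|\le R(x):=C_e(1+\|x\|^2)^h\sqrt{S(x)}.$$
Let $\Theta_e=G_e-\frac12+R^2$. This is a rational polynomial in the $x_i$ and $\sin x_i$, with degree bounded independently of $e$.

If $e\notin\mathsf H$, then $\Theta_e\ge\frac12-R+R^2>0$ everywhere. If $e\in\mathsf H$, then $\Theta_e$ is negative at a lattice point, and hence on a nonempty open set.

*Step 2: a dense curve.* Take distinct primes $p_0,\dots,p_l$. For $t\ge0$, put
$$a_i=\cos(\sqrt{p_i}\,t),\qquad b_i=a_i',\qquad q_i=\frac1{1+ta_i^2},\qquad x_i=t\,b_iq_i.$$
Given $\theta_0,\dots,\theta_l\in(-\pi/2,\pi/2)$, Kronecker's theorem gives times tending to infinity along which
$$x_i\to-\sqrt{p_i}\,\frac{\sin\theta_i}{\cos^2\theta_i}\quad\text{for all }i.$$
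These limits cover $\mathbb R^{l+1}$, so the curve $x(t)$ is dense. Therefore $\Theta_e(x(t))$ is negative on some interval if $e\in\mathsf H$, and is always positive otherwise.

Let $\varphi(t)=\big(t,(a_i,b_i,q_i,\sin x_i,\cos x_i)_i\big)$. We have $b_i'=-p_ia_i$ and $q_i'=-q_i^2(a_i^2+2ta_ib_i)$. By the chain rule, $\varphi'=\Phi(\varphi)$ for a rational polynomial map $\Phi$. The vector $\varphi(0)$ is rational. Since $\|\varphi(t)\|=O(1+t)$, every derivative of $\varphi$ grows at most polynomially. Moreover, $\Theta_e(x(t))$ is a polynomial of bounded degree in $\varphi(t)$.

*Step 3: compressing time.* For $\tau\in[1,2)$, put
$$f(\tau)=(2-\tau)^N\,\varphi\!\left(\frac{\tau-1}{2-\tau}\right).$$
For a large fixed $N$, the map $f$ and its first three derivatives tend to zero as $\tau\to2$. So $f$ extends to a $C^3$ map on $[1,2]$. Clearing denominators gives an equation
$$(2-\tau)^{N'}f'=\Psi(\tau,f)\tag{3}$$
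with $\Psi$ a rational polynomial map. It also gives a polynomial $F_e$ of bounded degree such that $F_e(\tau,f(\tau))$ has the sign of $\Theta_e(x(t))$ for $\tau<2$, where $t=(\tau-1)/(2-\tau)$.

Let $L$ be an integer Lipschitz constant for $f$. The list $\mathcal F_e$ expresses three conditions on an unknown map $y$:

- equation (3), with $y$ in place of $f$;
- the bounds $|y_i-f_i(1)|\le L(\tau-1)$;
- the inequality $F_e(\tau,y)\ge0$.

Parts 1 and 2 follow, using continuity at $\tau=2$.

Suppose that a Lipschitz map $y$ satisfies these conditions almost everywhere. Then $y(1)=f(1)$. Integrating (3) shows that $y$ is a classical solution on $[1,2)$, so uniqueness for locally Lipschitz differential equations gives $y=f$. If $e\in\mathsf H$, then $F_e(\tau,f(\tau))<0$ on an interval, which is a contradiction. ∎

### Proof of Lemma 5.3.

Call a $C^2$ function on $[1,2]$ a *signal* if it and its derivative are positive. Sums and products of signals are signals. Fix an integer $L$ such that all the functions $y_i=f_i+L\tau^2$ and $z_i=y_i'$ are signals.

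Substitute $y_i-L\tau^2$ for $f_i$ and $z_i-2L\tau$ for $f_i'$. Each inequality of $\mathcal F_e$ becomes an affine inequality in the nonconstant monomials of degree at most $D$ in $\tau,y,z$.

Let $Y_1,\dots,Y_J$ list these monomials, their pairwise sums, and the squares of all of these, beginning with $Y_1=\tau$ and $Y_2=\tau^2$. Every entry is a signal. Impose the following relations among the entries:

- the relations that define the sums and the squares;
- the identities $(\mu+\mu')^2=\mu^2+\mu'^2+2\mu\mu'$ for nonconstant monomials $\mu,\mu'$ with $\deg(\mu\mu')\le D$;
- the affine inequalities obtained from $\mathcal F_e$.

By induction on degree, the first two kinds force every monomial entry to equal the corresponding product of the entries $\tau,y_i,z_i$. Each relation is either a squaring $Y_b=Y_a^2$, or one or two inequalities of the form
$$\textstyle\sum_{i=1}^Jc_iY_i\le c_0.\tag{4}$$
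We scale these so that $|c_0|,\dots,|c_J|\le1$. The network has three kinds of blocks.

*Storage blocks.* For $j\le J$, block $j$ stores entry $j$ in $u_j$. Its intended value is $(2Y_j,Y_j,Y_j^2)$. Each squaring gives an equality $u_a^2=u_b$. In particular, $u_1^2=u_2$ is present.

*Derivative blocks.* For each $i\le k$ there is a block whose three coordinates are equated with the stored entries $z_i$, $\tau$ and $y_i$, in that order.

*Summation blocks.* Each inequality (4) gets $J$ blocks $(\hat s_i,\hat u_i,\hat v_i)$, with the comparisons
$$\hat u_i=u_i,\qquad \hat v_i+c_i\hat u_i\le\hat v_{i+1}\ \ (i<J),\qquad \hat v_J+c_J\hat u_J\le\hat v_1+c_0.$$
Adding them gives (4) for the stored entries. The intended values are
$$\hat u_i=Y_i,\qquad \hat v_i=\exp(\Lambda\tau)+\sum_{1\le a<i}c_aY_a,\qquad \hat s_i=\hat v_i'/Y_i'.$$
These satisfy the comparisons whenever (4) holds. Moreover,
$$\hat s_i'=\exp(\Lambda\tau)\,\frac{\Lambda^2Y_i'-\Lambda Y_i''}{(Y_i')^2}+O(1),$$
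uniformly in $\tau$, $\Lambda$ and the coefficients. For one large $\Lambda$, independent of $e$, all $\hat s_i'$ are therefore positive, and all intended readouts lie in a fixed compact subset of $(0,\infty)$. Choose $K$ so that $(1/K,K)$ contains this subset.

If $e\notin\mathsf H$, the intended values form a smooth solution.

Conversely, take a weak solution. Its stored entries satisfy all the relations. Write $y_i(\tau),z_i(\tau)$ for the stored values. Inequality (1) for a derivative block reads
$$z_i(\tau)(\tau'-\tau)\le y_i(\tau')-y_i(\tau)\le z_i(\tau')(\tau'-\tau).$$
Since $z_i$ is bounded, $y_i$ is Lipschitz. At each interior point of differentiability, the left and right difference quotients give $y_i'=z_i$. So $(y_i-L\tau^2)_i$ satisfies $\mathcal F_e$ almost everywhere, and Lemma 5.1 gives $e\notin\mathsf H$. ∎

### Proof of Lemma 5.4.

(1) The guard is closed and the powers of $\lambda$ are dense in the unit circle. So $B$ holds at $(w,\omega\alpha,\omega^2\beta)$ whenever $|\omega|=1$. By (G1), $|\alpha_g|\le1$ and $|\beta_g|\le1$.

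Fix $g$ and choose $\omega$ with $\operatorname{Re}(\omega\alpha_g)=0$. Then (G2) forces $\omega^2\beta_g=-1$. At $i\omega$, the same clause reads $2|\alpha_g|-1\ge1$. Hence $|\alpha_g|=1$, so $\omega\alpha_g=\pm i$ and $\beta_g=\alpha_g^2$.

By (G3), the open half-circles $\{\omega:\operatorname{Re}(\omega\alpha_g)<0\}$ and $\{\omega:\operatorname{Re}(\omega\alpha_1)>0\}$ are disjoint. This forces $\alpha_g=\alpha_1$.

Consequently, (G4) holds with $\rho_{1,g}=\rho$ and $\rho_{2,g}=\rho^2$ in all groups, for every $\rho\in[0,2K]$. Every listed readout $X$ lies in $(0,2K)$. Letting $\rho$ increase to $X$ proves each comparison $X^a\le Y$. Letting $\rho$ decrease to $X$ proves each comparison $X^2\ge Y$.

(2) Clauses (G1) and (G3) are immediate. With $c=\operatorname{Re}\omega$, clause (G2) says $2|c|(1-|c|)\ge0$, which is true.

For a comparison $X^a\le Y$, either $X<\rho(\omega)$ or $\rho(\omega)^a<X^a\le Y$. For $X^2\ge Y$, either $X>\rho(\omega)$ or $\rho(\omega)^2>X^2\ge Y$. So one inequality of each clause (G4) holds strictly at $w$, and it persists near $w$. ∎

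### Proof of Lemma 5.5.

*The abstraction.* For a positive integer $M$, the *observables* are the coordinates of $w$, the real and imaginary parts of the probes, and the functions $v_j-\sigma u_j$ for $\sigma\in\frac1M\mathbb Z\cap[0,K+1]$. Two $M$-slow states are *equivalent* if they agree on every test $\psi\ge i/M$, where $\psi$ is an observable and $i$ is an integer with $|i|\le M^2$. Each observable involves one group. So there are finitely many classes, each defined by a homogeneous LIA formula.

If $x$ is $M$-slow and satisfies $B$, the observables at $Ux$ are bounded in terms of $K$ alone. We consider only $M$ exceeding this bound by more than one. Then every state equivalent to $Ux$ has the same values $\lfloor M\psi\rfloor$ as $Ux$.

An *$M$-pseudo-run* is a sequence $x^0,\dots,x^T$ of $M$-slow states with $u_1(x^0)<1$ such that, for each $t<T$, the state $x^t$ satisfies $B$ and $x^{t+1}$ is equivalent to $Ux^t$. It is *bad* if $u_1(x^T)\ge2$. It is *true* if $x^{t+1}=Ux^t$ for all $t<T$.

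**Claim.** *If bad $M$-pseudo-runs exist for infinitely many $M$, the network has a weak solution. If they can be chosen true, the points $(u_1(\tau),u_2(\tau))$ of this solution are collinear.*

Choose one bad pseudo-run for each such $M$, and take limits along a fixed nonprincipal ultrafilter on these $M$. By (2), each step changes the position by $O(1/M)$. It also rotates the probes with an error of $O(1/M)$.

For $\tau\in[1,2)$, let $t_M(\tau)$ be the first index at which the clock is at least $\tau$. The clock at that index is $\tau+O(1/M)$, so $T-t_M(\tau)\to\infty$. Let $(w(\tau),\alpha,\beta)$ be the limit of the position and probes at that index. It exists by (G1), and $u_1(\tau)=\tau$.

For each fixed $t$, the position and probes $t$ steps later converge to $(w(\tau),\lambda^t\alpha,\lambda^{2t}\beta)$. This point satisfies the closed condition $B$. Lemma 5.4(1) gives $w(\tau)\in Z$.

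To prove (1), fix $j$ and $\tau<\tau'$. Put $a=t_M(\tau)$ and $b=t_M(\tau')$, and let
$$\sigma=\frac{\lfloor Ms_j(x^a)\rfloor}M,\qquad \sigma'=\frac{\lfloor Ms_j(x^b)\rfloor+1}M.$$
For large $M$, both lie in $[0,K+1]$. The integer $\lfloor Ms_j\rfloor$ never decreases along a pseudo-run, so $\sigma\le s_j(x^t)\le\sigma'$ for $a\le t\le b$.

Applying $U$ changes $v_j-\sigma u_j$ by $\varepsilon_{2j}(s_j-\sigma)$, and passing to an equivalent state preserves all the floors. Between $a$ and $b$, therefore, $\lfloor M(v_j-\sigma u_j)\rfloor$ never decreases. Likewise, $\lfloor M(v_j-\sigma'u_j)\rfloor$ never increases. The increments from $a$ to $b$ thus satisfy
$$\sigma\,\Delta u_j-\tfrac1M\ \le\ \Delta v_j\ \le\ \sigma'\,\Delta u_j+\tfrac1M.$$
Taking the limit gives (1).

In a true run, $u_1$ and $u_2$ are affine functions of $t$. Collinearity of three points is preserved under limits. This proves the claim.

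*Part 1.* Consider the network with parameters $m,K$ whose only readouts are the coordinates and whose only comparisons express $u_1^2=u_2$. The points $(\tau,\tau^2)$ are not collinear. By the claim, there is an $M_0$ for which this network has no bad true $M_0$-pseudo-run.

The guard of every network in the statement implies the guard of this one. So no run from $P$ violates $Q$. Every run terminates, because each step increases the clock by the same positive amount and the guard requires $u_1\le K$.

*Part 2.* By the claim, there is an $M\ge M_0$ with no bad $M$-pseudo-run. Let $I_1$ be the set of last states of $M$-pseudo-runs, allowing $T=0$. It is a union of equivalence classes. It contains the $M$-slow states of $P$, satisfies (C2), and implies $Q$.

Every other state of $P$ has some rate at least $1/M$. Along its run, some $s_j$ or $u_j$ grows by at least $1/M$ per step. By (G1), the run has at most $KM+1$ steps. The set $I_2$ of states on these runs is thus obtained from a homogeneous LIA formula by finitely many unions, intersections with $B$, and images under the invertible matrix $A_0$. So $I_2$ is defined by a homogeneous LIA formula. It satisfies (C2), and it implies $Q$ by part 1.

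The required invariant is $I_1\cup I_2$. ∎

### Proof of Lemma 5.6.

Let $w(\tau)$ be the smooth solution.

*Step 1: separating the scales.* For a position $w$, a *phase* $\omega$ with $|\omega|=1$, and $\varepsilon>0$, let $x(w,\omega,\varepsilon)$ be the state with $r_g=\varepsilon^{-g}$, position $w$, and probes $\alpha_g=\omega$, $\beta_g=\omega^2$. Define the vectors
$$\nu(w)=(1,1,s_j)_{j\le m},\qquad \eta=(0,0,1)_{j\le m}.$$
All rates equal $\varepsilon$, so
$$U\,x(w,\omega,\varepsilon)=x\big(w+\varepsilon\nu(w),\,\lambda\omega,\,\varepsilon\big).\tag{5}$$

Each linear form $\ell$ occurring in $I$ expands as
$$\ell(x(w,\omega,\varepsilon))=\sum_{g=0}^{2m}\varepsilon^{-g}\,\ell_g(w,\omega).\tag{6}$$
Here $\ell_0$ is constant. For $g\ge1$, the function $\ell_g$ is an affine function of $w_g$ plus a linear combination of the real and imaginary parts of $\omega$ and $\omega^2$.

If all $\ell_g$ vanish identically, then $\ell$ is zero on every state considered below, and we give it the sign zero. Otherwise its *leading term* $\ell^*$ is the nonzero function $\ell_g$ with the largest $g$. Call $\ell^*$ *static* if it does not depend on $\omega$, and write $d\ell^*$ for its linear part in that case.

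A phase $\omega$ is *good for $\tau$* if no non-static leading term vanishes at $(w(\tau),\omega)$, and $\rho(\omega)$ differs from every listed readout at $w(\tau)$. A nonconstant trigonometric polynomial has finitely many zeros on the circle. So, for each $\tau$, all but finitely many phases are good. Goodness is an open condition on $(\tau,\omega)$.

*Step 2: signs before and after $\tau$.* Let $\omega$ be good for $\tau$, and write $\nu=\nu(w(\tau))$. We give each form that has a leading term two signs, labelled $-$ and $+$.

- If $\ell^*(w(\tau),\omega)\ne0$, both are the sign of this number.
- Otherwise $\ell^*$ is static and nonconstant. We use the signs of $d\ell^*(-\nu+\kappa\eta)$ and $d\ell^*(\nu+\kappa\eta)$, respectively, for sufficiently small $\kappa>0$.

In the second case these signs are nonzero. They equal the signs of $\ell^*(w(\tau'))$ for $\tau'$ just below and just above $\tau$, whenever that side lies in $[1,2]$. For a group $s_j$, this follows from $s_j'>0$. For a group $(u_j,v_j)$, write $d\ell^*=a\,u_j+b\,v_j$. Then
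$$\ell^*(w(\tau'))=\int_\tau^{\tau'}(a+bs_j)\,u_j',\qquad d\ell^*(\pm\nu+\kappa\eta)=\pm\big(a+bs_j(\tau)\big)+\kappa b.$$
If $a+bs_j(\tau)\ne0$, the signs agree because $u_j'>0$. If $a+bs_j(\tau)=0$, then $b\neq0$. Since $s_j$ is strictly increasing, the integral then has the sign of $b$ on both sides of $\tau$, and the signs again agree.

Substituting these signs into $I$ gives truth values $I^-(\tau,\omega)$ and $I^+(\tau,\omega)$. By continuity and the preceding paragraph:

- **(L1)** For fixed $\tau$, both values are locally constant on the good phases.
- **(L2)** If $\omega$ is good for $\tau$ and $\tau'\ne\tau$ is close to $\tau$, then $\omega$ is good for $\tau'$ and $I^-(\tau',\omega)=I^+(\tau',\omega)$. This common value is $I^-(\tau,\omega)$ if $\tau'<\tau$, and $I^+(\tau,\omega)$ if $\tau'>\tau$.

*Step 3: crossing $\tau$ by a true run.*

**Claim.** *Suppose that $\tau=1$, or that $I^-(\tau,\omega)$ holds for some good phase. Then $I^+(\tau,\omega)$ holds for every good phase. Moreover, $I$ contains a rational state with all $r_g>0$ and with clock greater than $\tau$.*

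Choose $\omega=\lambda^t$ with $t$ so large that this and all later powers of $\lambda$ are good for $\tau$. If $\tau\ne1$, density and (L1) let us also require that $I^-(\tau,\omega)$ holds.

Fix a sufficiently small $\kappa>0$ and a positive integer $C$. For rational $\varepsilon\to0$, choose rational positions
$$w^0=w(\tau)+C\varepsilon(-\nu+\kappa\eta)+O(\varepsilon^2).$$
Apply $U$ a total of $2C$ times to the rational state $x(w^0,\omega,\varepsilon)$. By (5), the positions are $w^i=w^0+i\varepsilon\nu+O(\varepsilon^2)$, where the implied constants may depend on $C$. In particular,
$$w^{2C}=w(\tau)+C\varepsilon(\nu+\kappa\eta)+O(\varepsilon^2).$$
The finitely many phases $\lambda^i\omega$ are good and do not depend on $\varepsilon$. By Lemma 5.4(2), all these states satisfy $B$ once $\varepsilon$ is small.

Consider a form $\ell$ at the first or the last state, and let $\omega'$ be the phase of that state. If $\ell^*(w(\tau),\omega')\ne0$, then (6) shows that $\ell$ has this sign for small $\varepsilon$. Otherwise $\ell^*=\ell_g$ is static with $g\ge1$, and
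$$\varepsilon^{g-1}\ell\ \longrightarrow\ C\cdot d\ell^*(\pm\nu+\kappa\eta)+\ell_{g-1}(w(\tau),\omega'),$$
with $-$ at the first state and $+$ at the last. The second summand is bounded uniformly in $\omega'$. So there is a $C_0$ such that, for all $C\ge C_0$ and all such forms, the first summand determines the sign.

For $C\ge C_0$ and small $\varepsilon$, the truth value of $I$ is therefore $I^-(\tau,\omega)$ at the first state and $I^+(\tau,\lambda^{2C}\omega)$ at the last.

The first state lies in $I$. If $\tau\ne1$, this is our choice of $\omega$. If $\tau=1$, the state is $M_0$-slow and its clock is $1-C\varepsilon+O(\varepsilon^2)<1$, so (C1) applies. By (C2), the last state lies in $I$, and its clock exceeds $\tau$.

Hence $I^+(\tau,\lambda^{2C}\omega)$ holds for every $C\ge C_0$. These phases are dense in the circle, and (L1) proves the claim.

*Step 4: following the solution.* Let $\Omega$ be the set of $\tau\in[1,2]$ that satisfy the hypothesis of the claim. It contains 1.

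If $\tau\in\Omega$ and $\tau<2$, then the claim and (L2) put every slightly larger $\tau'$ in $\Omega$.

Now let $\tau>1$ and $[1,\tau)\subseteq\Omega$. Take a phase $\omega$ that is good for $\tau$. For $\tau'$ just below $\tau$, (L2) gives $I^-(\tau,\omega)=I^+(\tau',\omega)$, which is true by the claim. So $\tau\in\Omega$.

It follows that $\Omega=[1,2]$. At $\tau=2$, the claim gives a rational state in $I$ with all $r_g>0$ and clock greater than 2. Run the loop from this state. The run stays in $I$, and its clock increases at a constant positive rate until the guard fails. The final state violates both $B$ and $Q$. ∎

### Proof of Theorem 5.7.

Take the loop of $\mathcal N_e$. By Lemmas 5.3 and 5.5, its matrix $A_0$, its dimension $n_0$, its precondition $P$ and its postcondition $\ell_Q\ge0$ are independent of $e$. Repeating the inequality in each unit clause, write its guard as
$$\bigwedge_{i=0}^{h-1}\big(\ell_i\ge0\ \lor\ \ell_i'\ge0\big).$$
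The number $h$ is also independent of $e$.

To a state $x$ associate three sequences. For $t\ge0$ and $0\le i<h$, their terms of index $ht+i$ are
$$\ell_i(A_0^tx),\qquad \ell_i'(A_0^tx),\qquad \ell_Q(A_0^tx).$$
Let $\chi$ be the characteristic polynomial of $A_0$. By the Cayley–Hamilton theorem, all three sequences satisfy the monic integer recurrence with characteristic polynomial $\chi(X^h)$.

Let $Ex$ list the first $hn_0$ terms of each sequence. Then $E$ is a rational linear map, computable from $e$. Let $A$ be the direct sum of three companion matrices of $\chi(X^h)$, acting as the shift on each sequence. This matrix is independent of $e$. Order the coordinates so that $x_1,x_2,x_3$ are the initial terms of the three sequences. Then
$$A^hE=EA_0,$$
and for $0\le i<h$ the first three coordinates of $A^iEx$ are $\ell_i(x)$, $\ell_i'(x)$ and $\ell_Q(x)$.

Let $P_e=E(P)$. Fourier–Motzkin elimination computes it as a conjunction of strict and non-strict homogeneous integer inequalities.

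(1) The run from $Ex$ tests the clauses at $x$ in order. It exits at the first false clause, and reaches $EA_0x$ if there is none. So part 1 follows over $\mathbb R$ from Lemma 5.5(1). Rational and integer runs are special cases.

(2) If $e\in\mathsf H$, Lemmas 5.3 and 5.5(2) give a real invariant $I$ of the network loop that implies $Q$. The set
$$\bigcup_{i=0}^{h-1}A^iE\,\{x\in I:\text{ clauses }0,\dots,i-1\text{ hold at }x\}$$
is defined by an LIA formula, again by Fourier–Motzkin elimination. It contains $P_e$, satisfies (C2), and implies $x_3\ge0$. These universal statements hold over $\mathbb R$, and hence over $\mathbb Q$ and $\mathbb Z$.

(3) Let $e\notin\mathsf H$, and suppose that an extended linear invariant exists. Lemma 3.1 gives a homogeneous invariant $\tilde I$ over $\mathbb Q$. The formula $I(x)=\tilde I(Ex)$ satisfies (C1) and (C2) for the network loop. By Lemmas 5.3 and 5.6, it holds at a rational state $x$ that violates $B$ and $Q$.

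Let $i$ be the first clause that fails at $x$. Then $A^iEx$ satisfies $\tilde I$, and its first three coordinates are negative. This contradicts (C3). ∎

### Proof of Corollary 6.1.

(1) Theorem 5.7 reduces $\mathsf H$ to both problems. Both are recursively enumerable, since checking a candidate is a sentence of Presburger arithmetic.

(2) Suppose that such a function exists. Given $e$, compute $(d,c)$ from $P_e$. Ask whether $\mathrm{Loop}_A(P_e)$ has a homogeneous invariant over $\mathbb R$ that uses at most $dc$ forms with real coefficients. There are finitely many Boolean shapes, so Tarski's theorem decides this question.

If $e\notin\mathsf H$, the answer is no by Theorem 5.7(3). If $e\in\mathsf H$, Lemma 3.1 gives an invariant over $\mathbb Q$ with at most $dc$ rational forms. It is also an invariant over $\mathbb R$, because a rational system of linear inequalities with a real solution has a rational one. So the answer is yes, and we have decided $\mathsf H$, which is impossible.

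(3) Given such an algorithm, run it on $P_e$ with every sequence of coin tosses up to its time bound, and check each output. This would decide $\mathsf H$.

(4) If $e\in\mathsf H$, the invariant of Theorem 5.7(2) works for every $N$. Conversely, suppose that each bounded system has an invariant $I_N$ of one template $(d,c)$. View the inequalities of $I_N$ as linear forms on $\mathbb R^{n+1}$, evaluated at $(x,1)$.

Every sequence of linear forms has a subsequence whose sign at each point is eventually constant, and equals the sign of the first nonvanishing member of a fixed finite list of real forms (or zero if all vanish). To see this, argue by induction on the dimension. If infinitely many forms are zero, take those. Otherwise normalize the forms and pass to a convergent subsequence. The limit determines the eventual sign outside its kernel, and the induction hypothesis applies to the restrictions to that kernel.

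Apply this to each of the $dc$ inequalities in turn. A subsequence of the $I_N$ then converges pointwise on $\mathbb Z^n$ to an extended linear formula. Each instance of (C1)–(C3) involves at most two states, so it holds for all large $N$ and hence in the limit. The limit is therefore an invariant over $\mathbb Z$, and Theorem 5.7(3) gives $e\in\mathsf H$. ∎
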